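# Vanishing Noise Restores Competition Under AI Monoculture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers who take their prices from one AI model are correlated through it, and a model retrained on their pooled profits can mistake that correlation for a reward to high prices. Cao and Hu (2026) show that, with two sellers and two prices, competition is guaranteed only if output fidelity falls below a critical threshold. This suggests that reliable recommendations and competitive markets are in conflict. We prove that on a fine price menu the conflict disappears in the long run. We construct a noise distribution, independent of demand and of the number of sellers, whose mean size tends to zero as the menu is refined. Under this noise, in a class of markets that includes linear and logit demand, the shared model almost surely concentrates near the Nash price, from every interior initial propensity and for every batch size. The result holds even if the provider knows the noise distribution and optimizes through it. The shape of the noise is decisive: small bounded noise leads to nearly monopoly profits instead. We also show that a coin-flip perturbation of a few price ticks eliminates supracompetitive pricing by greedy, UCB and Gaussian Thompson-sampling sellers under arbitrary correlation. A memoryless tail is necessary for this second guarantee.

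## 1. Introduction

Competition authorities increasingly ask what happens when rivals take their prices from the same algorithm. Cao and Hu (2026) identify a risk that requires neither communication nor threats. A shared model has a latent pricing mode that moves all its users together, so a seller who posts a high price tends to face expensive rivals. The model credits the resulting profit to the high price, and retraining makes that price more likely.

Their remedy is noise. In a duopoly with two prices, competitive pricing is the only long-run outcome when output fidelity lies below a threshold. The remedy is costly: in their leading example, each seller must post the opposite of the intended price in more than 21% of rounds. They observe that this runs against the reliability for which such models are deployed.

This leaves a basic question. Must competition under AI monoculture be paid for with unreliable prices? It seems that it must. If the noise is small, a seller's price almost reveals its rivals' prices, and the training data look like those of a monopolist. We show that this reasoning fails at the highest price the model still uses, provided the noise has the right shape. Once that price is abandoned, the next one is exposed in the same way.

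**Model.** We keep the latent mode, the pooled feedback and the inverse-probability-weighted update of Cao and Hu. We allow any number of sellers, general demand, and a grid of $K$ price ticks. The provider may score each price by its observed profit, or it may take policy-gradient steps through the noise. The two rules agree up to a constant factor in the two-price model but differ on larger menus.

**Results.** Our main result, Proposition 2, gives a noise distribution of mean size $O(1/\log K)$ under which the model concentrates near the Nash price for both rules. The long-run overcharge is $O(\log\log K/\log K)$. A provider that refits on each new batch gets there in $K$ retrainings with batches of polynomial size. For the first scoring rule, noise and overcharge of a bounded number of ticks suffice (Proposition 3).

Two limits accompany these results (Proposition 4). Small bounded noise yields nearly monopoly profits from every interior initial condition. Against policy gradients, no informative noise can unravel high prices at a rate better than $1/\log K$.

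Finally, we drop the shared-mode structure. Proposition 5 covers asymmetric sellers with different bandit algorithms and arbitrarily correlated recommendations, and it identifies the shape that noise must have to work at this level of generality.

## 2. Literature Review

Three lines of research are closest to ours.

**Monoculture and its remedies.** Kleinberg and Raghavan (2021) study the welfare cost of a common algorithm. Our framework is due to Cao and Hu (2026). Han et al. (2027) add buyers who turn high quotes into low ones in the same two-price duopoly. Their remedy also needs a threshold strength, which increases with fidelity. Foxabbott et al. (2023) propose noising actions to hinder collusion. To our knowledge, no earlier result obtains global convergence to competition under a shared latent mode from an intervention of vanishing size.

**Collusion through correlated learning.** Hansen et al. (2021), Banchio and Mantegazza (2022) and Douglas et al. (2024) show how learners can synchronize and then misread their data. Light and Wang (2026) link correlated experiments to conjectural variations, and they obtain Nash prices when the resulting bias vanishes. Wager and Xu (2021) use small perturbations that the experimenter records and regresses on. In our setting sellers may remain almost perfectly correlated, and the learner never uses the realized perturbation.

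**Elimination of dominated prices.** Adaptive learning removes iteratively dominated actions (Milgrom and Roberts 1990, Samuelson and Zhang 1992). Bichler et al. (2024) and Nisan and Zerah (2026) prove this for broad classes of pricing algorithms that respond to true counterfactual payoffs. A shared model is outside these classes, since in Cao and Hu it keeps a strictly dominated price forever. We borrow the elimination scheme from this literature. Our contribution is noise that makes it apply to confounded payoffs. Selection by vanishing noise recalls Carlsson and van Damme (1993), and the discounting of outliers under heavy tails goes back to Dawid (1973) and O'Hagan (1979).

## 3. Model

**The pricing game.** There are $N\ge2$ sellers. Prices are markups over cost and lie on the grid $\{0,h,\dots,1\}$, where $h=1/K$ is a *tick*. A seller who posts $s$ against rival prices $\mathbf s$ earns a random profit $\Pi\in[0,1]$. Conditional on these prices and on everything earlier, its mean is $u(s,\mathbf s)$.

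The function $u:[0,1]^N\to[0,1]$ is twice continuously differentiable and symmetric in the rivals. We write $\partial_1$ for the own-price derivative. Fix $a\in(0,1/2)$ and assume the following.

- **(A1) Substitutes.** The derivative of $u$ in each rival's price is positive whenever $s>0$.
- **(A2) Competitive pressure.** There are $p^*\in(a,1-a)$ and $\mu>0$ with two properties. If $s\ge p^*$ and no rival prices above $s$, then $\partial_1u\le-\mu(s-p^*)$. If $s\le p^*$ and no rival prices below $s$, then $\partial_1u\ge\mu(p^*-s)$.

By (A2), all sellers charging $p^*$ is the unique pure Nash equilibrium of the game with continuous prices. Linear and logit demand satisfy both assumptions when their equilibrium lies in $(a,1-a)$. For logit demand with scale $\sigma$ and own share $d$, we have $\partial_1u=d[1-s(1-d)/\sigma]$. The share is at most its equilibrium value in the first case of (A2) and at least that value in the second.

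Write $u_0(s,y)=u(s,y,\dots,y)$ and $\pi(y)=u_0(y,y)$. A cartel setting a common price maximizes $\pi$.

**Shared AI model.** The *menu* $\mathcal Z$ consists of the grid points in $[a,1-a]$. The model's *propensity* $\theta$ is a distribution on $\mathcal Z$. In each round the model draws one latent mode $Z\sim\theta$. Given $Z$, sellers post prices independently from a *channel* $q(\cdot\mid Z)$. The channels we construct have the form
$$
S=[Z-h+\xi],\tag{1}
$$
where $\xi$ is seller-specific noise and $[\cdot]$ denotes clipping to $[0,1]$. We measure the loss of fidelity by the *distortion* $\max_z\mathbb E[\,|S-z|\mid Z=z]$.

Let $U(s,y)$ be the expected profit from posting $s$ when the rivals are in mode $y$. A price $s$ is posted with probability $p_\theta(s)=\sum_y\theta(y)q(s\mid y)$, and its average profit in the data is
$$
R_\theta(s)=\mathbb E[\Pi\mid S=s]=\frac{\sum_y\theta(y)q(s\mid y)\,U(s,y)}{p_\theta(s)}.
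$$
This quantity is confounded, because the weights on the rivals' mode depend on the seller's own price.

**Retraining.** The provider scores mode $z$ by $F_\theta(z)=\sum_sk(s,z)R_\theta(s)$. We consider two choices of $k$.

- The *price score* has $k(s,z)=\mathbf 1\{s=z\}$. A mode is worth what that price earned.
- The *gradient score* has $k(s,z)=q(s\mid z)$. It accounts for the channel and corresponds to the likelihood-ratio policy gradient (Williams 1992).

At step $n$ the provider observes a batch of $b$ independent rounds. It forms $\hat F_n(z)$ by averaging $\Pi\,k(S,z)/p_{\theta_n}(S)$ over sellers and rounds. Summing over the values of $S$ shows that this estimate is unbiased for $F_{\theta_n}(z)$. If $\underline q=\min_{s,z}q(s\mid z)$ is positive, every term lies in $[0,1/\underline q]$.

Starting from a propensity $\theta_0$ with full support, the provider uses one of two updates:
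$$
\text{cumulative: }\ \theta_{n+1}(z)\propto\theta_n(z)e^{\gamma_n\hat F_n(z)},
\qquad
\text{refit: }\ \theta_{n+1}(z)\propto\theta_0(z)e^{\beta\hat F_n(z)}.
$$
Here $\gamma_n>0$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The refit update maximizes the estimated score less a relative-entropy penalty, of weight $1/\beta$, toward the pretrained model.

With two prices and $q(z\mid z)=\rho$, the cumulative update with the price score is the log-odds recursion of Cao and Hu. The gradient score multiplies their step by $2\rho-1$.

**Definition 1 (Unraveling).** Let $\bar F_\theta=\sum_z\theta(z)F_\theta(z)$. A mode $x$ is *beaten on $I\subseteq\mathcal Z$ with margin $\eta>0$* if there are $x'\in\mathcal Z$ and $\tau\in(0,1]$ such that
$$
F_\theta(x)\le\tau F_\theta(x')+(1-\tau)\bar F_\theta-\eta\qquad\text{for every $\theta$ supported on $I$.}
$$
The menu *unravels to $I$ with margin $\eta$* if $I$ is reached from $\mathcal Z$ by deleting modes one at a time, each beaten with margin $\eta$ on the set from which it is deleted.

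## 4. Analysis

We first reduce the learning problem to inequalities about scores. All proofs are in the appendix.

**Lemma 1 (Elimination).** *Suppose that $\underline q>0$ and that the menu unravels to $I$ with margin $\eta$.*

*(i) Under the cumulative update, $\theta_n(I)\to1$ almost surely, for every $b\ge1$.*

*(ii) Under the refit update, let $\iota=e^{-\beta\eta/2}/\min_z\theta_0(z)$. If $\iota\le\eta\underline q/8$, then for every $n\ge K$,*
$$
\mathbb P\bigl(\theta_n(I)<1-\iota\bigr)\le2K^2\exp(-b\eta^2\underline q^2/32).
$$

### 4.1. Competition Under a Shared Model

Set $\delta=K^{-1/3}$, $L=\log(1/\delta)$ and $\lambda=1/L$, and define
$$
g(x)=\frac1{\delta+x}\quad(x\ge0),\qquad g(x)=\frac1{\delta+|x|/\lambda}\quad(x<0).\tag{2}
$$
*Harmonic noise* is the channel (1) with $\mathbb P(\xi=x)\propto g(x)$ on the multiples of $h$ in $[-1,1]$. It is usually a tiny surcharge whose logarithm is roughly uniform, and occasionally a discount. It depends on nothing but $K$.

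**Proposition 1 (Pressure on the Extreme Modes).** *Under harmonic noise, the following hold for either score.*

*(i) Assume (A1). There is a constant $C_0$ such that, for large $K$, all $z,z-h\in\mathcal Z$ and every $\theta$ supported on modes at most $z$,*
$$
\frac{F_\theta(z)-F_\theta(z-h)}h\le\max_{a\le y\le z}\partial_1u_0(z,y)+C_0\frac{\log L}L.
$$

*(ii) Assume (A1) and (A2). Fix $\varepsilon>0$ and a sequence $\varepsilon_K\downarrow0$. There is $\eta>0$ such that, for large $K$, every mode $x\le p^*-\varepsilon$ is beaten on $\mathcal Z\cap[x,p^*+\varepsilon_K]$ with margin $\eta$.*

Part (i) is the central estimate. At the highest active mode, the model perceives the true gain from undercutting, or more, up to a vanishing error. This holds for every propensity, including those under which sellers' prices are almost perfectly correlated.

Three features of (2) produce it. First, the tail is heavy, so a price far above all active modes is read as a large shock rather than as evidence of a high mode. Second, the shock is spread over about $L$ scales. For a given propensity, a higher price is good news about rivals at only a small fraction of them. Third, discounts are rare, so their association with cheap rivals carries little weight.

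**Proposition 2 (Competition with Vanishing Noise).** *Assume (A1) and (A2), and fix $\varepsilon>0$. There are constants $C$, depending only on the market and $a$, and $K_0$ such that the following holds for all $K\ge K_0$. Use harmonic noise and either score, and let*
$$
I=\mathcal Z\cap\Bigl[p^*-\varepsilon,\ p^*+C\,\frac{\log\log K}{\log K}\Bigr].
$$

*(i) The distortion is at most $9/\log K$.*

*(ii) Under the cumulative update, $\theta_n(I)\to1$ almost surely, for every full-support $\theta_0$ and every $b\ge1$.*

*(iii) Under the refit update with $b\ge K^5$ and $\beta\ge K^2\log(1/\min_z\theta_0(z))$, for every $n\ge K$ we have $\theta_n(I)\ge1-1/K$ with probability at least $1-1/K$.*

Distortion and distance from the Nash price can therefore be made arbitrarily small together. There is no supracompetitive basin, whatever the pretraining, and large batches create none. If prices are classified as high or low by a cutoff at a fixed distance from the mode, the probability of posting in the wrong class tends to zero. In this sense, competition survives as fidelity tends to one.

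The rates are much better under the price score. *Cubic noise* is the channel (1) with $\mathbb P(\xi=jh)\propto(1+|j|)^{-3}$ for $|j|\le K$.

**Proposition 3 (A Few Ticks Suffice for the Price Score).** *Assume (A1) and (A2), and use cubic noise with the price score. There is a constant $C$ such that, for large $K$, the distortion is at most $Ch$ and Proposition 2(ii) holds with $I=\mathcal Z\cap[0,p^*+Ch]$. Proposition 2(iii) holds for this $I$ when $b\ge K^{11}$ and $\beta\ge K^3\log(1/\min_z\theta_0(z))$.*

### 4.2. What Noise Cannot Do

We next show that the noise must be able to move prices far, and that a logarithm is unavoidable for the gradient score.

**Proposition 4 (Limits of Noise).**

*(i) Suppose that $|S-Z|\le w$ always and that $q(z\mid z)>0$ for all $z$. Let $B$ be a Lipschitz constant of $u$ in the maximum norm. For either score, the cumulative update in the large-batch limit $\hat F_n=F_{\theta_n}$ gives $\theta_n(z)\to0$ whenever $\pi(z)<\max_{\mathcal Z}\pi-6Bw$.*

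*(ii) Let $q$ be any full-support channel whose mean posted price rises by at least $h/2$ per tick. Suppose that the price distributions of the lowest and highest modes are at total variation distance at least $1/2$. Let $\bar s$ denote the average rival price, and take*
$$
u(s,\mathbf s)=\frac{c+\bar s-cs}{1+c},\qquad0<c\le\frac1{9\log(2eK)}.
$$
*Then there are a mode $z>\min\mathcal Z$ and a propensity supported on modes at most $z$ under which $z$ has a strictly higher gradient score than every lower mode.*

In the market of part (ii), undercutting is always profitable. By Proposition 1(i), harmonic noise unravels it to the lowest mode once $c\ge C\log\log K/\log K$. Part (ii) shows that, up to the factor $\log\log K$, no informative channel can exert downward pressure on the top mode at a smaller $c$. It is not a lower bound on the long-run overcharge in a fixed market.

**Example 1 (Truncating the Noise).** Let $u=s(1-s+\bar s/3)$ and $a=0.1$. For every $N$, the Nash price is $0.6$ and the cartel price is $0.75$. Under harmonic noise and for large $K$, the model concentrates near $0.6$. Now add a guardrail that resets the price to the mode whenever the two differ by more than a small $w$. The guardrail acts with probability at most $9/(w\log K)$, which tends to zero. Yet by Proposition 4(i), large-batch retraining now concentrates within $O(\sqrt w+h)$ of $0.75$. ∎

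### 4.3. Arbitrary Correlation

We now remove symmetry and the common mode. Seller $i$ has an arbitrary mean profit function $u_i$, and profits remain in $[0,1]$. In round $t$ it receives a recommendation $Z_{it}\in\{h,2h,\dots,1\}$. The joint law of the recommendations given the past is arbitrary. It may reflect shared models, shared seeds or spontaneous synchronization. Let $U_i(s,\mathbf y)$ be the expected profit from posting $s$ when the rivals' recommendations are $\mathbf y$.

*Coin-flip noise* is the channel (1) with $\mathbb P(\xi=jh)=2^{-j-1}$ for $j\ge0$, drawn independently for each seller and round. The seller starts one tick below the recommendation and adds a tick for each head before the first tail. Before clipping, the perturbation has mean zero and variance $2h^2$.

Let $V_{it}(s)$ be seller $i$'s average profit over the rounds up to $t$ in which it posted $s$. Call the seller *value-driven* if the following holds almost surely for every $z>h$. Whenever $z$ and $z-h$ are both posted with positive lower frequency and $\liminf_t[V_{it}(z-h)-V_{it}(z)]>0$, the frequency of recommendation $z$ tends to zero.

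This includes every rule that, outside a zero-frequency set of rounds, maximizes $V_{it}(s)$ plus a term that vanishes for prices posted with positive lower frequency. Examples are greedy rules with vanishing exploration, UCB, and Gaussian Thompson sampling.

Let $\bar z_i$ be the highest recommendation that seller $i$ receives with positive upper frequency.

**Proposition 5 (Memoryless Noise).**

*(i) Under coin-flip noise with value-driven sellers, almost surely every seller with $\bar z_i>h$ satisfies*
$$
U_i(\bar z_i,\mathbf y)\ge U_i(\bar z_i-h,\mathbf y)\quad\text{for some }\mathbf y\le\bar{\mathbf z}_{-i}.\tag{3}
$$

*(ii) Consequently, the following hold almost surely.*

- *(a) In a symmetric smooth market satisfying (A2), $\max_i\bar z_i\le p^*+Ch$, where $C$ depends only on the market.*
- *(b) Suppose that the cheapest sellers split a demand that is nonincreasing and positive below price $1$. Then $\max_i\bar z_i\le2h$.*
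- *(c) If each $u_i$ is concave in own price and has increasing differences, then $\bar{\mathbf z}$ is at most the greatest Nash equilibrium of the game with payoffs $U_i$.*

*(iii) Conversely, let $q$ be any channel whose mean posted price is not constant. Suppose that for some $z>h$ the vectors $(q(z\mid y))_{y\le z}$ and $(q(z-h\mid y))_{y\le z}$ are linearly independent. Then (3) fails almost surely in some duopoly with value-driven sellers.*

Once no recommendation exceeds $z$, the prices $z$ and $z-h$ are posted in a fixed ratio in every state. Their comparison is therefore a randomized experiment, even though the rest of the data may be heavily confounded.

Part (iii) shows that this property cannot be dispensed with. For a channel of the form (1) with $\mathbb P(\xi=0)>0$ and $K\ge3$, taking $z=1-h$ forces $\mathbb P(\xi=jh)$ to be geometric in $j$ for $0\le j<K$.

## 5. Conclusion

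A shared pricing model does not have to be unreliable to be competitive. On a fine menu, noise of vanishing size and suitable shape removes the supracompetitive outcomes created by confounded retraining. It requires no knowledge of demand.

The results have three limitations. First, they need a menu with adjacent ticks and a provider that learns from posted prices. A provider that credits profit directly to the latent mode maximizes joint profit under any noise. We also do not cover learners that punish deviations (Calvano et al. 2020) or constant-step Q-learning.

Second, Proposition 2 is asymptotic, and its logarithmic rate calls for very fine menus. Propositions 3 and 5 operate at the scale of a few ticks but apply only to learners that score prices directly.

Third, our time bounds cover only the refit update. Under cumulative learning, prices may rise before they unravel, and the length of that phase remains open.

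## Appendix: Proofs

Constants $C$ and the terms $O(\cdot)$ and $o(1)$ are uniform in $\theta$ and in the modes, and $o(1)$ refers to $K\to\infty$. We write $\mathbb E_\theta$ for expectation over $Z\sim\theta$ and $\mathbb E[\cdot\mid s]$ for the posterior expectation given $S=s$.

### Proof of Lemma 1

Let $x_1,\dots,x_M$ be the deleted modes in order, so that $M\le K$. Put $I_j=\mathcal Z\setminus\{x_1,\dots,x_j\}$, with $I_j=I$ for $j\ge M$.

If $\theta(I_j)\ge1-\iota$, every posterior gives mass at most $\iota/\underline q$ to the complement of $I_j$. Writing $\theta'$ for $\theta$ conditioned on $I_j$, we obtain
$$
\|F_\theta-F_{\theta'}\|_\infty\le\iota/\underline q.\tag{4}
$$

*Part (i).* Suppose that $\theta_n(I_{j-1})\to1$ almost surely. Let $x'$ and $\tau$ witness that $x=x_j$ is beaten, and put $X_n=\log\theta_n(x)-\tau\log\theta_n(x')$. By Jensen's inequality, the logarithm of the normalizing constant in the update is at least $\gamma_n\sum_z\theta_n(z)\hat F_n(z)$. Hence
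$$
X_{n+1}-X_n\le\gamma_n\Bigl[\hat F_n(x)-\tau\hat F_n(x')-(1-\tau)\sum_z\theta_n(z)\hat F_n(z)\Bigr].
$$
The bracket is bounded, and by (4) its conditional mean is eventually at most $-\eta/2$. The centered terms sum to an $L^2$-bounded martingale, which converges. Thus $X_n\to-\infty$. Since $\log\theta_n(x)\le X_n$, we get $\theta_n(I_j)\to1$. Induction on $j$ finishes this part.

*Part (ii).* Consider the $K$ updates preceding time $n$. By Hoeffding's inequality and a union bound, all their score estimates are within $\eta/8$ of their means, except with the stated probability. On this event we show that $\theta_{n-K+j}(I_j)\ge1-\iota$ for $0\le j\le K$.

The case $j=0$ is trivial. Suppose the claim holds for $j$, and let $\theta'$ be $\theta_{n-K+j}$ conditioned on $I_j$. Every mode outside $I_{j+1}$ is beaten on a set containing $I_j$, so its score under $\theta'$ is at most $\max F_{\theta'}-\eta$. By (4), the estimates are within $\eta/4$ of $F_{\theta'}$. These modes therefore trail the best estimate by at least $\eta/2$, and the update gives them total mass at most $\iota$. ∎

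### An inequality for harmonic weights

In the application, $D$ is the distance of the mode below the top mode, and $\varphi(D)$ is proportional to the profit lost because rivals are cheaper.

**Lemma 2 (Confounding at the Top).** *Let $\delta>0$, $0<\lambda\le1/2$ and $0<\kappa\le1$, and define $g$ by (2). Let $D\ge0$ have finite support. Let $\varphi$ be nondecreasing on that support, with $\kappa d\le\varphi(d)\le d$. Put*
$$
m(t)=\frac{\mathbb E[\varphi(D)g(t+D)]}{\mathbb E[g(t+D)]}.
$$
*Then*
$$
\int_0^1\frac{[m(-\lambda x)-m(x)]_+}{(x+\delta)^2}\,dx\le2\lambda\log\Bigl(1+\frac1\delta\Bigr)+\frac{32}\kappa\Bigl(4+\log\frac1{2\lambda}\Bigr).
$$

*Proof.* Fix $x\in[0,1]$. Set $r=x+\delta$ and $H(r)=1/\mathbb E[(r+D)^{-1}]$. Let $Q$ be the law of $D$ reweighted by $H(r)/(r+D)$, so that $m(x)=\mathbb E_Q\varphi$. Call $D$ *near* if $D\le2\lambda r$ and *far* otherwise. Let $\nu=Q(\text{near})$.

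*Step 1: Reduction to far modes.* Put $f=(\varphi(D)-2\lambda r)_+$ and $\bar f=\mathbb E_Qf$. Then $f$ is nondecreasing in $D$, vanishes on the near event, and satisfies $f\le\varphi\le f+2\lambda r$.

Let $\omega=g(D-\lambda x)/g(D+x)$. Since $g$ is unimodal and $g(-\lambda x)=g(x)$, we have $\omega\ge1$. On the far event,
$$
\omega-1=\frac{(1+\lambda)x}W,\qquad W=D+\delta-\lambda x>0,\qquad f\le W\le D+r.
$$
Because $m(-\lambda x)=\mathbb E_Q[\varphi\omega]/\mathbb E_Q\omega$,
$$
m(-\lambda x)-m(x)\le2\lambda r+\frac{\mathbb E_Q[(f-\bar f)(\omega-1)]}{\mathbb E_Q\omega}.
$$
The near event contributes a nonpositive amount to the numerator, and $\mathbb E_Q\omega\ge1$. Therefore
$$
m(-\lambda x)-m(x)\le2\lambda r+2rJ_+,\qquad J=\mathbb E_Q\Bigl[\frac{f-\bar f}W;\ \text{far}\Bigr].\tag{5}
$$

*Step 2: A product bound.* Split the far event into $T$, where $W>\bar f/2$, and $T'$, where $W\le\bar f/2$. We claim that
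$$
J_+\le4\nu\,Q(T).\tag{6}
$$
We may assume $J>0$, so that $\bar f>0$. The integrand of $J$ is at most one and is positive only on $T$. Hence $J\le Q(T)$.

Let $w^*$ be the least value of $W$ at a support point with $f\ge\bar f$. Then $w^*\ge\bar f$. Since $\mathbb E_Q[f-\bar f;\text{far}]=\nu\bar f$,
$$
J=\frac{\nu\bar f}{w^*}+\mathbb E_Q\Bigl[(f-\bar f)\Bigl(\frac1W-\frac1{w^*}\Bigr);\ \text{far}\Bigr].
$$
The last integrand is nonpositive because $f$ is nondecreasing in $W$. On $T'$ we have $f-\bar f\le-\bar f/2$ and $1/W-1/w^*\ge1/\bar f$, so there it is at most $-1/2$. Thus $0<J\le\nu-Q(T')/2$.

It follows that $1=\nu+Q(T')+Q(T)<3\nu+Q(T)$, and so $\max\{\nu,Q(T)\}>1/4$. Together with $J\le\min\{\nu,Q(T)\}$, this proves (6).

*Step 3: Integration over scales.* Near values satisfy $D\le r$. Differentiating $H$ therefore gives
$$
\frac{H'(r)}{H(r)}=\mathbb E_Q\frac1{r+D}\ge\frac\nu{2r}.\tag{7}
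$$
Also $H(r)=r+\mathbb E_QD$ and $\kappa\,\mathbb E_QD\le\bar f+2\lambda r$. On $T$ we have $\bar f<2(D+r)$, which yields $H(r)\le4(D+r)/\kappa$. Consequently,
$$
\frac{\nu\,Q(T)}r\le\mathbb E\Bigl[\frac\nu r\,\frac{H(r)}{r+D}\,\mathbf 1\Bigl\{H(r)\le\frac{4(D+r)}\kappa,\ D>2\lambda r\Bigr\}\Bigr].
$$
Fix a value $D=d>0$ and integrate the expression inside the expectation over $r\in[\delta,1+\delta]$.

- For $r\le d$, (7) bounds it by $(2H'(r)/d)\,\mathbf 1\{H(r)\le8d/\kappa\}$. Since $H$ is positive and increasing, this integrates to at most $16/\kappa$.
- For $d<r<d/(2\lambda)$, it is at most $4/(\kappa r)$, which integrates to at most $(4/\kappa)\log(1/(2\lambda))$.
- For larger $r$, it vanishes.

By (5) and (6), the integrand in the lemma is at most $2\lambda/r+8\nu Q(T)/r$. The bound follows. ∎

### Proof of Proposition 1

*Step 1: Properties of the channel.* Comparison with integrals shows that $\Lambda=h\sum_{|j|\le K}g(jh)$ lies in $[L,L+4]$ for large $K$. We have $\mathbb P(\xi=x)=hg(x)/\Lambda$ and $|x|g(x)\le1$. Hence
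$$
\mathbb E|\xi|\le\frac2L,\qquad\mathbb E[\,|S-z|\mid Z=z]\le\frac3L,\qquad\underline q\ge\frac h{(L+4)^2}.\tag{8}
$$
For a posted price $0<s<1$, the posterior weight of mode $y$ is proportional to $\theta(y)g(s-y+h)$.

The function $U(s,y)$ is defined for all real $s\in[0,1]$. By (8) and smoothness,
$$
|U-u_0|+|\partial_1U-\partial_1u_0|\le C/L,\qquad|\partial_1^2U|\le C.\tag{9}
$$
Using the same noise under two modes shows that $U(s,\cdot)$ is nondecreasing and Lipschitz. The event $|\xi|\le a/2$ has probability at least $1/2$ for large $K$, and on it no clipping occurs under any mode. By (A1) and compactness, there are constants $0<c_0\le c_1$ such that
$$
c_0(y'-y)\le U(s,y')-U(s,y)\le c_1(y'-y)\qquad(s\ge a,\ y\le y').\tag{10}
$$
For part (i), put $v=z-h$ and $\Gamma=\max_{a\le y\le z}\partial_1u_0(z,y)$. By (9), there is $\Gamma'=\Gamma+O(1/L)$ such that $\partial_1U(s,y)\le\Gamma'$ for all $s\in[v,z]$ and all modes $y\le z$.

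*Step 2: Part (i) for the price score.* The posterior at $z$ is the posterior at $v$ reweighted by
$$
\frac{g(z-y+h)}{g(z-y)}=\frac{\delta+z-y}{\delta+z-y+h},
$$
which decreases in $y\le z$. Hence $\mathbb E[U(z,Z)\mid z]\le\mathbb E[U(z,Z)\mid v]$, and
$$
R_\theta(z)-R_\theta(v)\le\mathbb E[U(z,Z)-U(v,Z)\mid v]\le h\Gamma'.
$$

*Step 3: Part (i) for the gradient score.* Let $\tilde g=g\mathbf 1_{[-1,1]}$. Shifting the summation index gives
$$
\frac\Lambda h\,[F_\theta(z)-F_\theta(v)]=\sum_{t\in h\mathbb Z}[\tilde g(t)-\tilde g(t+h)]\,R_\theta([v+t]).\tag{11}
$$
Put $\ell=a/2$ and $D=z-Z\ge0$. For real $t\in[-\lambda\ell,\ell]$, let $\mathbb E^t$ denote expectation under $\theta$ reweighted by $g(t+D)$, and let $\mathcal R(t)=\mathbb E^tU(v+t,Z)$. At multiples of $h$, $\mathcal R(t)=R_\theta(v+t)$. Since $\log g$ is Lipschitz with constant $L/\delta$, the function $\mathcal R$ is Lipschitz with constant $CL/\delta$.

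Consider the terms of (11) for which $[t,t+h]$ is not contained in $[-\lambda\ell,\ell]$. By unimodality, their total absolute weight is at most $g(-\lambda\ell+h)+g(\ell-h)\le4/\ell$.

Each remaining term equals $-\int_t^{t+h}g'(x)\mathcal R(t)\,dx$. Replacing $\mathcal R(t)$ by $\mathcal R(x)$ costs at most $h\,(CL/\delta)(2/\delta)=o(1)$ in total, because $h=\delta^3$. Extending the integral to all of $[-\lambda\ell,\ell]$ costs at most another $4/\ell$. Using $g(-\lambda x)=g(x)$, we find that (11) equals
$$
-\int_{-\lambda\ell}^{\ell}g'(x)\mathcal R(x)\,dx+O(1)=\int_0^\ell\frac{\mathcal R(x)-\mathcal R(-\lambda x)}{(x+\delta)^2}\,dx+O(1).
$$
Set $\varphi(d)=[U(v,z)-U(v,z-d)]/c_1$. By (10), it satisfies the hypothesis of Lemma 2 with $\kappa=c_0/c_1$. A Taylor expansion in the own price gives
$$
\mathcal R(x)-\mathcal R(-\lambda x)\le(1+\lambda)\Gamma'x+Cx^2+c_1[m(-\lambda x)-m(x)].
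$$
We have $\int_0^\ell x(x+\delta)^{-2}dx=L+O(1)$, and the quadratic term contributes $O(1)$. By Lemma 2 with $\lambda=1/L$, the last term contributes at most $C\log L$. So (11) is at most $\Gamma L+C\log L$. Dividing by $\Lambda=L+O(1)$ proves part (i).

*Step 4: Three estimates for part (ii).* Let $\theta$ be supported on modes at least $x$. We claim that, for either score and every mode $x'$,
$$
F_\theta(x')\ge u_0(x',x)-o(1),\tag{12}
$$
$$
F_\theta(x)\le\mathbb E_\theta u_0(x,Z)+o(1),\tag{13}
$$
$$
\bar F_\theta\ge\mathbb E_\theta\pi(Z)-o(1).\tag{14}
$$

For (12), monotonicity gives $R_\theta(s)\ge U(s,x)$ for every $s$. Now apply (8) and (9).

For (13), fix $0<s<1$ and put $e=(s+h-x)_+$. Write the likelihood $g(s+h-y)$ as $\min\{g(s+h-y),g(e)\}$ plus a nonnegative remainder. On $y\ge x$, the first part is nonincreasing in $y$, and the remainder vanishes for $y>x+2e$. The posterior is therefore a mixture of a law stochastically below $\theta$ and a law on $[x,x+2e]$. It follows that
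$$
R_\theta(s)\le\mathbb E_\theta u_0(x,Z)+C|s-x|+o(1).
$$
This also holds for $s\in\{0,1\}$ once $C\ge1/a$. Averaging over $s$ and using (8) gives (13).

For (14) under the gradient score, $\bar F_\theta=\sum_sp_\theta(s)R_\theta(s)=\mathbb E\Pi$, so (8) suffices.

For (14) under the price score, let $G(z)=\sum_{y\le z}\theta(y)g(z-y+h)$. Since $(z-y)g(z-y+h)\le1$ for $y\le z$, we have $\mathbb E[(z-Z)_+\mid z]\le\min\{1,1/G(z)\}$. Hence
$$
R_\theta(z)\ge\pi(z)-C\min\{1,1/G(z)\}-o(1).
$$
It remains to show that $A=\{z:G(z)\le\sqrt L\}$ has mass $o(1)$. Suppose $\theta(A)>0$, and let $Y,Y'$ be independent draws from $\theta$ conditioned on $A$. For $0<r\le1$, partition $[0,1]$ into at most $2/r$ intervals of length at most $r$. The Cauchy–Schwarz inequality gives $\mathbb P(|Y-Y'|\le r)\ge r/2$. Since $h\le\delta$,
$$
\mathbb E\,g(|Y-Y'|+h)\ge\int_\delta^1\frac{\mathbb P(|Y-Y'|\le r)}{(r+2\delta)^2}\,dr\ge\frac L{18}.
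$$
On the other hand,
$$
\theta(A)^2\,\mathbb E\,g(|Y-Y'|+h)\le2\sum_{z\in A}\theta(z)G(z)\le2\sqrt L\,\theta(A).
$$
Thus $\theta(A)\le36/\sqrt L$, which proves (14).

*Step 5: Conclusion of part (ii).* Let $x\le p^*-\varepsilon$, let $\theta$ be supported on $[x,p^*+\varepsilon_K]$, and put $\Delta=\mathbb E_\theta(Z-x)$. For $y\in[x,p^*]$, (A2) gives
$$
\pi(y)-u_0(x,y)\ge\mu\int_x^y(p^*-s)\,ds\ge\frac{\mu\varepsilon}2(y-x).
$$
For $y\in[p^*,p^*+\varepsilon_K]$, the resulting bound holds up to $o(1)$. By (13) and (14),
$$
\bar F_\theta-F_\theta(x)\ge\frac{\mu\varepsilon}2\Delta-o(1).\tag{15}
$$
Let $B$ bound the first and second derivatives of $u_0$. Put $\zeta=\min\{\varepsilon,\mu\varepsilon/B\}$, and let $x'$ be the largest grid point not exceeding $x+\zeta$. Since $\partial_1u_0(x,x)\ge\mu\varepsilon$, estimates (12) and (13) give
$$
F_\theta(x')-F_\theta(x)\ge\frac{\mu\varepsilon\zeta}2-B\Delta-o(1).\tag{16}
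$$
Take $\tau=\mu\varepsilon/(\mu\varepsilon+2B)$. In $(1-\tau)$ times (15) plus $\tau$ times (16), the terms in $\Delta$ cancel. So for large $K$, mode $x$ is beaten with margin $\eta=\tau\mu\varepsilon\zeta/4$. ∎

### Proof of Proposition 2

Part (i) follows from (8), since $L=\frac13\log K$.

Let $\varepsilon_K=(C_0+1)\log L/(\mu L)$. By Proposition 1(i) and (A2), every mode $z>p^*+\varepsilon_K$ is beaten on $\mathcal Z\cap[0,z]$, with $x'=z-h$, $\tau=1$ and margin $h/L$. Delete these modes from the top down. Then use Proposition 1(ii) to delete the modes below $p^*-\varepsilon$ from the bottom up. For large $K$ and a suitable $C$, the menu unravels to a subset of $I$ with margin $\eta=1/(KL)$. Lemma 1(i) gives part (ii).

For part (iii), $\min_z\theta_0(z)\le1/2$ implies $\iota\le2^{1-K/(2L)}$. For large $K$, this is smaller than both $1/K$ and $\eta\underline q/8$. By (8), $b\eta^2\underline q^2\ge K/(L+4)^6$. The failure probability in Lemma 1(ii) is therefore at most $1/K$ for large $K$. ∎

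### Proof of Proposition 3

Cubic noise has $\mathbb E|\xi|=O(h)$ and $\underline q\ge K^{-3}/C$. Hence (9) holds with $Ch$ in place of $C/L$, and $U(s,\cdot)$ is nondecreasing as before.

The ratio $\mathbb P(\xi=(j+1)h)/\mathbb P(\xi=jh)=((j+1)/(j+2))^3$ increases in $j\ge0$. Step 2 of the proof of Proposition 1 therefore applies. For $z\ge p^*$ and $\theta$ supported on modes at most $z$, it gives
$$
F_\theta(z)-F_\theta(z-h)\le h[-\mu(z-p^*)+Ch].
$$
After enlarging $C$, the menu unravels to $\mathcal Z\cap[0,p^*+Ch]$ with margin $\eta=h^2$. Apply Lemma 1. For the refit update, $\iota\le2^{1-K/2}$ and $b\eta^2\underline q^2\ge K/C^2$. ∎

### Proof of Proposition 4

*Part (i).* The score of mode $z$ averages $u$ over own prices within $w$ of $z$, modes within $2w$ of $z$, and rival prices within $3w$ of $z$. So $|F_\theta(z)-\pi(z)|\le3Bw$ for every full-support $\theta$.

Let $z^*$ maximize $\pi$ on $\mathcal Z$. At step $n$, the log-odds of $z^*$ against $z$ increase by at least $\gamma_n[\pi(z^*)-\pi(z)-6Bw]$. They therefore diverge when the bracket is positive.

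*Part (ii).* Let $y=\min\mathcal Z$ and $q_x=q(\cdot\mid x)$. Let $d(x)$ be the mean posted price in mode $x$ less that in mode $y$. For $x>y$, we have $h/2\le d(x)\le1$. Define
$$
\Phi(x)=\sum_sq_y(s)\log\frac{2q_y(s)}{q_y(s)+q_x(s)}.
$$
Then $\Phi(y)=0$, and Pinsker's inequality gives $\Phi(\max\mathcal Z)\ge1/8$.

Choose $z>y$ to maximize $\Phi(x)-c\log(2eK\,d(x))$ over $x>y$. The maximum is at least $1/8-1/9>0$, so $\Phi(z)>c$. For $y<x<z$, optimality gives $\Phi(z)-\Phi(x)\ge c\log(d(z)/d(x))$. Since $\log t>1-1/t$ for $t>1$, every $x<z$, including $x=y$, satisfies
$$
d(z)[\Phi(z)-\Phi(x)]>c\,[d(z)-d(x)].\tag{17}
$$
Let $\theta$ put mass $1/2$ on each of $y$ and $z$, and let $\psi=q_z/(q_y+q_z)$ be the posterior probability of $z$. Under the gradient score,
$$
(1+c)[F_\theta(z)-F_\theta(x)]=d(z)\sum_s(q_z-q_x)\psi-c\,[d(z)-d(x)].
$$
Finally, $\log t\le t-1$ gives
$$
\Phi(z)-\Phi(x)=\sum_sq_y\log\frac{q_y+q_x}{q_y+q_z}\le\sum_s(1-\psi)(q_x-q_z)=\sum_s(q_z-q_x)\psi.
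$$
With (17), this proves $F_\theta(z)>F_\theta(x)$. ∎

### Proof of Proposition 5

*Part (i).* Apply the strong law for bounded martingale differences. Almost surely, for all of the finitely many pairs $(i,s)$,
$$
\frac1t\sum_{n\le t}\bigl[\mathbf 1\{S_{in}=s\}-q(s\mid Z_{in})\bigr]\to0,
$$
$$
\frac1t\sum_{n\le t}\bigl[\Pi_{in}\mathbf 1\{S_{in}=s\}-q(s\mid Z_{in})U_i(s,\mathbf Z_{-i,n})\bigr]\to0.
$$
Fix such a path and a seller with $z=\bar z_i>h$. Let $A_t$ be the set of rounds $n\le t$ with $\mathbf Z_n\le\bar{\mathbf z}$. By the definition of $\bar{\mathbf z}$, $|A_t|/t\to1$.

For every recommendation $y\le z$, we have $q(z-h\mid y)\ge2^{-K}$. Moreover, $q(z\mid y)/q(z-h\mid y)$ does not depend on $y$: it is $1/2$ if $z<1$ and $1$ if $z=1$. Hence both prices are posted with positive lower frequency, and for both $s=z$ and $s=z-h$,
$$
V_{it}(s)-\frac{\sum_{n\in A_t}q(z-h\mid Z_{in})\,U_i(s,\mathbf Z_{-i,n})}{\sum_{n\in A_t}q(z-h\mid Z_{in})}\to0.
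$$
The weights are the same for the two prices. If (3) failed, finiteness of the grid would give $\liminf_t[V_{it}(z-h)-V_{it}(z)]>0$. Recommendation $z$ would then have frequency zero, contradicting the definition of $\bar z_i$.

*Part (ii).* For (a) and (b), take a seller with $z=\bar z_i=\max_j\bar z_j$, and rival recommendations $\mathbf y$ at most $z$. We may assume $z>h$.

(a) The distortion is at most $2h$. If $z\ge p^*$, smoothness and (A2) give
$$
U_i(z,\mathbf y)-U_i(z-h,\mathbf y)\le h[-\mu(z-p^*)+Ch].
$$
So (3) forces $z\le p^*+Ch/\mu$.

(b) Each rival is half as likely to post at least $z$ as to post at least $z-h$. Given that it posts at least $s\in\{z-h,z\}$, it ties at $s$ with probability $1/2$, or with probability one if $s=1$. The seller's expected share at $z$ is therefore at most half its expected share at $z-h$, which is positive. So (3) forces $z/2\ge z-h$.

(c) The channel is stochastically increasing, so each $U_i$ inherits concavity and increasing differences. Increasing differences extends (3) to $\mathbf y=\bar{\mathbf z}_{-i}$. By concavity, seller $i$'s greatest best reply to $\bar{\mathbf z}_{-i}$ is then at least $\bar z_i$. This is also trivially true if $\bar z_i=h$. The greatest-best-reply map is nondecreasing, so its iterates from $\bar{\mathbf z}$ increase to a Nash equilibrium that is at least $\bar{\mathbf z}$.

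*Part (iii).* By linear independence, there are $y,y'\le z$ with
$$
q(z\mid y)\,q(z-h\mid y')>q(z\mid y')\,q(z-h\mid y).
$$
Choose recommendations $x^+$ and $x^-$ such that $x^+$ has the higher mean posted price. Draw the profile independently in each round. It is $(y,x^+)$ or $(y',x^-)$ with probability $(1-\iota)/2$ each, and $(z,x^-)$ with probability $\iota>0$.

Let $e_i(s)=\mathbb E[S_{-i}\mid S_i=s]$, with $e_i(s)=0$ for prices that are never posted. The displayed inequality gives $e_1(z)>e_1(z-h)$ for small $\iota$. Define
$$
u_i(s_i,s_{-i})=\tfrac12\bigl[1+s_{-i}-e_i(s_i)\bigr].
$$
Every posted price has limiting average profit $1/2$, so both sellers are value-driven. Yet $\bar z_1=z$, and $z-h$ is strictly better than $z$ for seller 1 against every rival price. Thus (3) fails. ∎
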